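\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\even}{1_{\{r\ \mathrm{even}\}}}

\title{\textbf{Bayesian Cubature with Low-Order Interactions:\\ What Does Dimension Cost?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional integration is often made feasible by assuming that the coordinates interact at most $r$ at a time. Under this assumption Bayesian cubature converges at the optimal rate in each fixed dimension $d$, but that rate does not say how many evaluations are needed when $d$ is large. We determine the smallest posterior variance attainable with $n$ evaluations, uniformly in $n$ and $d$ and up to a factor $n^\epsilon$, for every order $r$ and every integer smoothness $\alpha$. For pairwise interactions it is
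$\min\{1,\,d^2n^{-2\alpha}+d^{4\alpha}n^{1-4\alpha}\}$.
A fixed small error therefore takes $d^{4\alpha/(4\alpha-1)+o(1)}$ evaluations, where the established bounds ask for $d^2$. Equivalently, we obtain the exact tractability exponents for integration in Sobolev and Korobov spaces with equal weights of finite order. We also show that, for $\alpha\ge3$, digital nets in base two can miss the optimum by a power of $n$, however they are generated and weighted.
\end{abstract}

\section{Introduction}

This paper studies the limits of Bayesian cubature (BC) in high dimension. We ask how small the posterior uncertainty about an integral can be made, over all choices of evaluation points, when the prior admits only low-order interactions.

\subsection{Background}

BC places a Gaussian prior on an integrand and reports the conditional distribution of its integral. \citet{Briol2019} established contraction rates for this distribution. In their third case study they treated a random effects integral in $d=50$ dimensions. Their prior gave weight one to every main effect and every pairwise interaction, and weight zero to all higher interactions. The supporting result, their Thm.~3, states that higher-order digital nets give a posterior standard deviation of $O(n^{-\alpha+\epsilon})$ for smoothness $\alpha$.

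The exponent $\alpha$ cannot be improved. However, it is the same exponent as for a prior with all interactions, so the whole benefit of the low-order model lies in an unspecified constant that depends on $d$. Dimension-independent bounds for summable weights do not apply, since these weights sum to about $d^2/2$. To see how far the result can be improved, one must let $n$ and $d$ vary together.

\subsection{Contributions}

Our first contribution is a lower bound on the posterior variance that holds for all point sets and all $n$ and $d$. It identifies two costs. One coordinate of an interaction costs a factor $d^{1/(2\alpha)}$ in evaluations, while two coordinates together cost the larger factor $d^{4\alpha/(4\alpha-1)}$. These costs multiply.

Our second and main contribution is an explicit construction that attains the lower bound, up to a factor $n^\epsilon$, for every interaction order and in every regime of $n$ and $d$. It uses signed weights, which BC permits. Finally, we show that a new construction is needed: binary digital nets do not attain the bound in general, even with optimal weights.

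\subsection{Outline}

Sec.~\ref{sec:back} fixes the setting and reviews earlier work. Sec.~\ref{sec:methods} states the main theorems and Sec.~\ref{sec:impl} outlines the construction. Sec.~\ref{sec:results} returns to pairwise interactions and Sec.~\ref{sec:conc} lists what remains open. Complete proofs are in the Supplement.

\section{Background}\label{sec:back}

\paragraph{Set-Up:} Fix integers $\alpha\ge1$ and $r\ge1$. Let $d\ge r$, $\cI=\{1,\dots,d\}$ and $\Pi[f]=\int_{[0,1]^d}f(\bm x)\,\dd\bm x$. A cubature rule is a functional $\hat\Pi[f]=\sum_{i=1}^nw_if(\bm x_i)$ with states $\bm x_i\in[0,1]^d$ and real weights $w_i$. We identify it with a signed measure that has at most $n$ atoms.

\paragraph{Notation:} Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$, $r$ and, where it appears, $\epsilon$. They never depend on $n$ or $d$. The indicator vector of $J\subseteq\cI$ is $\bm1_J$.

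\subsection{Weighted Spaces}

Let $\cW$ be the Sobolev space of order $\alpha$ on $[0,1]$, with norm
\[
\|g\|_{\cW}^2=\sum_{j=0}^{\alpha-1}\Big(\int_0^1g^{(j)}\Big)^2+\int_0^1\big(g^{(\alpha)}\big)^2 ,
\]
and let $\cW_0$ be the subspace of functions with integral zero. For $u\subseteq\cI$ let $\cH_u$ be the tensor product of copies of $\cW_0$ in the coordinates $u$, with $\cH_\emptyset=\mathbb R$. We work in the orthogonal sum $\cH=\bigoplus_{|u|\le r}\cH_u$. In terms of Bernoulli polynomials, its reproducing kernel is
\begin{equation}\label{eq:kernel}
\sum_{|u|\le r}\ \prod_{i\in u}\Bigg(\sum_{j=1}^\alpha\frac{B_j(x_i)B_j(x_i')}{(j!)^2}-(-1)^\alpha\frac{B_{2\alpha}(|x_i-x_i'|)}{(2\alpha)!}\Bigg).
\end{equation}
This is the space $\mathcal S_{\alpha,\bm\gamma}$ of \citet{Briol2019} with $\gamma_u=1_{\{|u|\le r\}}$. Their case study has $r=2$.

\subsection{Bayesian Cubature}

Take a centred Gaussian prior with covariance \eqref{eq:kernel}. The prior variance of the integral is then $1$ in every dimension. We use the following standard duality \citep[Sec.~2.3]{Briol2019}.

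\begin{fact}\label{fact}
The posterior variance of the integral, given evaluations at $\bm x_1,\dots,\bm x_n$, is the minimum of $\|\hat\Pi-\Pi\|_{\cH^*}^2$ over cubature rules with these states. In particular, it is at least $\Pi[f]^2/\|f\|_{\cH}^2$ for each non-zero $f\in\cH$ that vanishes at the states.
\end{fact}

Let $V(n,d)$ be the infimum of the posterior variance over all sets of $n$ states. Thus $V(n,d)^{1/2}$ is also the $n$th minimal worst-case error in $\cH$.

\subsection{Selection of States}

For fixed $d$ the problem is well understood; see the survey of \citet{Dung2018}. Dependence on $d$ is the subject of tractability theory \citep{Novak2010}. \citet{Sloan2004} and \citet{Dick2006} showed that weights of finite order lead to polynomial dependence on $d$. For the present weights, the component-by-component construction of \citet{Dick2006} in the periodic case, and that of \citet{Dick2014} in the non-periodic case with $\alpha\ge2$, give squared errors of order
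\begin{equation}\label{eq:old}
(d^{\,r}/n)^{2\alpha-\epsilon}.
\end{equation}
This is the best published bound that we know of. It becomes informative at $n\approx d^{\,r}$, which is one evaluation per interaction.

A related problem is exact integration of polynomials of fixed total degree $t$. There, order $d^{\lfloor t/2\rfloor}$ states are necessary \citep{Stroud1971} and, with signed weights, sufficient for the standard symmetric measures \citep{Hinrichs2007,Dillon2025}. Those results concern a fixed resolution in each coordinate. In $\cH$ the resolution must grow with $d$ even at fixed accuracy, and we shall see that the true exponent is strictly larger than $\lfloor r/2\rfloor$.

\section{Methods}\label{sec:methods}

\subsection{The Rate}

Define
\[
\kappa=4\alpha-1,\qquad \theta_1=\frac1{2\alpha},\qquad \theta_2=\frac{4\alpha}{4\alpha-1},\qquad
s=\Big\lfloor\frac{r-1}2\Big\rfloor,\qquad \theta=s\theta_2+(r-2s)\theta_1 .
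\]
Note that $\theta_2=1+1/\kappa>1\ge2\theta_1$. The rate that governs the problem is
\begin{equation}\label{eq:rho}
\rho(n,d)=\min\Bigg\{1,\ \bigg(\frac{d^{\,\theta}}{n}\bigg)^{2\alpha}+\even\bigg(\frac{d^{\,r\theta_2/2}}{n}\bigg)^{4\alpha-1}\Bigg\}.
\end{equation}

\subsection{Theoretical Properties}

\begin{theorem}[Lower bound]\label{thm:lower}
There is $c=c(\alpha,r)>0$ such that $V(n,d)\ge c\,\rho(n,d)$ for all $n\ge1$ and $d\ge r$.
\end{theorem}

The posterior variance depends only on the states that were used, so the bound also covers states selected randomly or sequentially. The proof combines bump functions with the classical device of squaring a function that vanishes at the states \citep{Stroud1971}. For other uses of sums of squares in lower bounds, see \citet{Krieg2023}.

\begin{theorem}[Matching construction]\label{thm:upper}
For each $\epsilon>0$ there is $C=C(\alpha,r,\epsilon)$ such that $V(n,d)\le C\,n^\epsilon\rho(n,d)$ for all $n\ge1$ and $d\ge r$.
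\end{theorem}

These results determine the best rate of posterior contraction. Indeed, if the integrand $f$ is in $\cH$ and the posterior variance is $v$, the posterior mass at distance more than $\delta$ from $\Pi[f]$ lies between $2\Phi(-\delta/\sqrt v)$ and $2\Phi(\|f\|_{\cH}-\delta/\sqrt v)$, where $\Phi$ is the standard normal distribution function. They also determine the cost of a given accuracy.

\begin{corollary}[Number of evaluations]\label{cor}
Let $n(\eta,d)$ be the least $n$ with $V(n,d)\le\eta^2$, and put
\[
\nu=d^{\,\theta}\eta^{-1/\alpha}+\even\,d^{\,r\theta_2/2}\eta^{-2/(4\alpha-1)} .
\]
There is $\eta_0=\eta_0(\alpha,r)>0$ such that $\nu\lesssim n(\eta,d)\lesssim\nu^{1+\epsilon}$ for all $0<\eta\le\eta_0$, $d\ge r$ and $\epsilon>0$.
\end{corollary}

Table~\ref{tab} shows the resulting exponents at fixed accuracy. Both theorems hold also in the periodic (Korobov) subspace of $\cH$, because the functions used for the lower bound are periodic. By comparison of norms, they extend to all weights of order $r$ with $\gamma_u\asymp1$ for $|u|\le r$. The upper bound needs only $\gamma_u\lesssim1$.

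\begin{table}[ht]
\centering
\begin{tabular}{|l|cccc|}\hline
Interaction order $r$ & $2$ & $3$ & $4$ & $5$\\ \hline\hline
Upper bound from Eqn.~\eqref{eq:old} & $2$ & $3$ & $4$ & $5$\\
Exact value, $\alpha=1$ & $4/3$ & $11/6$ & $8/3$ & $19/6$\\
Exact value, $\alpha=2$ & $8/7$ & $39/28$ & $16/7$ & $71/28$\\ \hline
\end{tabular}
\caption{The exponent of $d$ in the number of evaluations needed for a fixed small error.}
\label{tab}
\end{table}

\section{Implementation}\label{sec:impl}

By Fact~\ref{fact}, it suffices to exhibit one signed rule with small worst-case error. We place the coordinates at the leaves of a binary tree and proceed in three steps.

\paragraph{A sparse grid adapted to the tree:} We start from a rule of the type introduced by \citet{Smolyak1963}, written in anchored form \citep{Kuo2010}. A set of coordinates receives a resolution that depends on how many sets have the same position in the tree, so that rare configurations are resolved less finely. This rule is accurate, but it has too many states.

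\paragraph{Moving coordinates together:} A sum over the coordinates of a subtree is replaced by one term in which they all move together. This creates an unwanted interaction at each branching point, which is subtracted exactly. Afterwards only one location in the tree has to be enumerated for every two coordinates. The same count appears in the hypergraph decompositions of \citet{Alon1986}.

\paragraph{Sharing states:} The same bivariate rule must now be applied at many branching points. We show that $D$ copies of a product rule with $S$ points can be evaluated with about $D\sqrt S+S$ states instead of $DS$ (Lemma~\ref{lem:compress}). The proof detects equality through a squared distance, an idea of \citet{Behrend1946} that is also used in matching vector codes \citep{Dvir2011}, and then separates variables as in the chirp transform of \citet{Bluestein1970}. The shared rule is exact only for pairwise interactions. However, its defect involves at least three coordinates, so an integrand of order $r$ can see only a few defects at once. We remove these by inclusion--exclusion, and then discard every term that exceeds the budget.

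\section{Results}\label{sec:results}

\subsection{Case Study: Pairwise Interactions}

For the prior used by \citet{Briol2019}, Eqn.~\eqref{eq:rho} reads
\[
\rho(n,d)=\min\{1,\ d^2n^{-2\alpha}+d^{4\alpha}n^{1-4\alpha}\}.
\]
Up to factors $n^\epsilon$ there are three regimes. For $n\le d^{4\alpha/(4\alpha-1)}$, no design reduces the prior variance by more than a constant factor. From there until $n=d^2$, the optimal standard deviation falls as $d^{2\alpha}n^{-2\alpha+1/2}$, which is faster than the asymptotic rate. For $n\ge d^2$ it is $d\,n^{-\alpha}$. Thus the best constant in front of $n^{-\alpha+\epsilon}$ is essentially $d$, whereas Eqn.~\eqref{eq:old} gives essentially $d^{2\alpha}$.

\subsection{Digital Nets}

At $n=d^2$ the optimal variance is $O(d^{2+\epsilon}n^{-2\alpha})$. For $\alpha\ge3$, binary digital nets of any order fall short of this by a power of $d$.

\begin{proposition}[Binary digital nets]\label{prop:nets}
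Let $r=2$ and $n=2^m=d^2$, with $m$ even and sufficiently large. If the states form a digital net over $\mathbb Z_2$ with $n$ points, then the posterior variance is $\gtrsim d^{\,1+2\alpha/5}\,n^{-2\alpha}$.
\end{proposition}

The proof uses a polynomial rank argument of the kind employed by \citet{Blokhuis1995} in finite geometry.

\section{Conclusion}\label{sec:conc}

For priors with equally weighted interactions of bounded order, the exponents of $n$ and $d$ in the optimal posterior variance are now known. Two kinds of question remain.

\paragraph{Theory:} Our bounds differ by a factor $n^\epsilon$, and we have treated only integer smoothness. We do not know whether rules with equal or positive weights can attain the same exponents.

\paragraph{Methodology:} The construction is explicit, but its constants are large and we make no claim about its performance at $d=50$. A practical design with the same behaviour would be valuable.

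\newpage
\section*{Supplement}
\appendix

\section{Proof of Theoretical Results}

Sec.~\ref{app:lower} proves Thm.~\ref{thm:lower}. Secs.~\ref{app:rules}--\ref{app:final} prove Thm.~\ref{thm:upper} and Cor.~\ref{cor}, and Sec.~\ref{app:nets} proves Prop.~\ref{prop:nets}.

\subsection{The Lower Bound}\label{app:lower}

\begin{lemma}[Fooling function]\label{lem:fool}
Let $k,j\ge0$ be integers with $2k+j=r$, and let $D=\lfloor d/r\rfloor$. If $K_1,\dots,K_{k+j}$ are positive integers with $D^k\prod_gK_g\ge2n$, then
\[
V(n,d)\gtrsim\prod_{g\le k}\big(1+K_g^{\kappa}/D\big)^{-1}\prod_{g>k}\big(1+K_g^{2\alpha}/D\big)^{-1}.
\]
\end{lemma}

\begin{proof}
Fix $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$ and $\int\phi^2=1$. Given a group $G$ of $D$ coordinates and an integer $K$, put
\[
\phi_p(\bm x)=K^{1/2}\phi(Kx_i-h),\qquad p=(i,h)\in G\times\{0,\dots,K-1\}.
\]
These $DK$ functions are orthonormal in $L^2$. We claim that
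\begin{align}
\Big\|\sum_pc_p\phi_p^2\Big\|_{\cH}^2&\lesssim DK\,(1+K^{2\alpha}/D)\sum_pc_p^2,\label{eq:one}\\
\Big\|\sum_{p,p'}c_{pp'}\phi_p\phi_{p'}\Big\|_{\cH}^2&\lesssim DK\,(1+K^{\kappa}/D)\sum_{p,p'}c_{pp'}^2\qquad(r\ge2).\label{eq:two}
\end{align}
In \eqref{eq:one} the constant component is $\sum_pc_p$, whose square is at most $DK\sum_pc_p^2$. By disjointness of supports, the component in $\cH_{\{i\}}$ has squared norm $\asymp K^{2\alpha+1}\sum_hc_{(i,h)}^2$. In \eqref{eq:two} the terms with $p=p'$ are covered by \eqref{eq:one}, and the other terms with equal coordinates vanish. The remaining products lie in the spaces $\cH_{\{i,i'\}}$, are orthogonal for distinct unordered pairs $\{p,p'\}$, and have squared norm $\asymp K^{4\alpha}$. This proves the claim.

Now take $k+j$ disjoint groups, using $K_g$ in group $g$. Let $\Phi_p$ range over the products of one function from each of the first $k$ groups, and let $\Psi_q$ range over the corresponding products for the last $j$ groups. There are $A=\prod_{g\le k}DK_g$ of the former and $B=\prod_{g>k}DK_g$ of the latter.

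Fix any $n$ states, and let $n_q$ be the number at which $\Psi_q\ne0$. At most $D^j$ of the $\Psi_q$ are non-zero at one state, so $\sum_qn_q\le D^jn\le AB/2$. Let $P^q$ be the orthogonal projector of $\mathbb R^A$ onto the orthogonal complement of the vectors $(\Phi_p(\bm x))_p$, as $\bm x$ ranges over these $n_q$ states. Then
\[
f=\sum_q\Psi_q^2\sum_{p,p'}P^q_{pp'}\Phi_p\Phi_{p'}
\]
vanishes at every state, and $\Pi[f]=\sum_q\operatorname{tr}P^q\ge\sum_q(A-n_q)\ge AB/2$. The sum of the squared coefficients is $\sum_q\operatorname{tr}P^q\le AB$.

Since the groups are disjoint and $2k+j=r$, the map from coefficients to $\cH$ is the Hilbert tensor product of $k$ maps of type \eqref{eq:two} and $j$ maps of type \eqref{eq:one}. Their norms multiply, so
\[
\|f\|_{\cH}^2\lesssim(AB)^2\prod_{g\le k}(1+K_g^\kappa/D)\prod_{g>k}(1+K_g^{2\alpha}/D).
\]
Apply Fact~\ref{fact}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
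Start with $K_g=\lceil D^{1/\kappa}\rceil$ for $g\le k$ and $K_g=\lceil D^{\theta_1}\rceil$ for $g>k$. Then multiply $K_{k+j}$ by $L=\lceil2n/D^{k\theta_2+j\theta_1}\rceil$. Lemma~\ref{lem:fool} gives $V(n,d)\gtrsim L^{-2\alpha}$ if $j\ge1$, and $V(n,d)\gtrsim L^{-\kappa}$ if $j=0$. Use $k=s$ and, when $r$ is even, also $k=r/2$. Since $D\asymp d$, the result follows.
\end{proof}

\subsection{Univariate and Bivariate Rules}\label{app:rules}

For $\ell\ge1$, the cells of level $\ell$ are the intervals $[h2^{-\ell},(h+1)2^{-\ell})$. Let $P_\ell$ interpolate on each cell by a polynomial of degree less than $\alpha$, at the nodes $(h+j/\alpha)2^{-\ell}$, $0\le j<\alpha$. At level zero there is one cell and we set $P_0g=g(0)$. Define
\[
Q_\ell[g]=\int_0^1P_\ell g,\qquad \Delta_0=Q_0=\delta_0,\qquad \Delta_\ell=Q_\ell-Q_{\ell-1}.
\]
For $\ell\ge1$ the measure $\Delta_\ell$ annihilates constants and has $O(2^\ell)$ atoms. If $\ell\ge1$ and $g$ has Sobolev smoothness $\alpha$ on each cell of level $\ell$, the usual interpolation estimate gives
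\begin{equation}\label{eq:BH}
\Big|Q_\ell[g]-\int g\Big|\lesssim2^{-\alpha\ell}\|g^{(\alpha)}\|_{L^2},
\end{equation}
with the derivative taken cell by cell. In particular $\|Q_\ell\|_{\cW_0^*}\lesssim2^{-\alpha\ell}$ and $\|\Delta_\ell\|_{\cW^*}\lesssim2^{-\alpha\ell}$ for all $\ell\ge0$.

\begin{lemma}[Restriction to the diagonal]\label{lem:trace}
For each fixed $j$, the map that sends $F$ to $x\mapsto F(x,\dots,x)$ is bounded from $\cW^{\otimes j}$ to $\cW$.
\end{lemma}

\begin{proof}
By density we may take $F$ smooth. A derivative of the restriction, of order at most $\alpha$, is a sum of terms $\partial^\beta F(x,\dots,x)$ with $|\beta|\le\alpha$. If $\beta_1$, say, is the largest entry, then all the others are less than $\alpha$. Point evaluation of such derivatives is bounded on $\cW$, so $|\partial^\beta F(x,\dots,x)|\lesssim\|\partial_1^{\beta_1}F(x,\cdot)\|_{\cW^{\otimes(j-1)}}$. Square and integrate.
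\end{proof}

For $0\le a<b$ define a measure on $[0,1]^2$ by
\[
U_{a,b}[F]=\int\big((\Id-P_a)^{\otimes2}F\big)(x,x)\,\Delta_b(\dd x),
\]
and put $U_{b,b}=0$. We use two families of \emph{pair rules} $T$. Each rule carries two parameters $K$ and $M$:
\[
\begin{array}{lllll}
\text{product type:}&T=\Delta_a\otimes\Delta_b,&a,b\ge1,&K=2^{(a+b)/2},&M=2^{a+b};\\[3pt]
\text{diagonal type:}&T=T_{a,b}:=U_{a-1,b}-U_{a,b},&1\le a\le b,&K=2^{(a+b)/2},&M=2^{b}.
\end{array}
\]
The rules $T_{a,b}$ are symmetric in their two arguments, and $\sum_{a=1}^bT_{a,b}=U_{0,b}$.

\begin{lemma}[Pair rules]\label{lem:pair}
Each pair rule $T$ has $O(M)$ atoms, and its norm in $(\cW^{\otimes2})^*$ satisfies
\begin{equation}\label{eq:Tnorm}
\|T\|^2\lesssim\min\{K^{-\kappa},M^{-2\alpha}\}.
\end{equation}
Moreover, $T$ is a linear combination of $O\big((K^2/M)\log^2M\big)$ counting measures on product sets $X\times Y$ with $|X||Y|\lesssim M^2/K^2$.
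\end{lemma}

\begin{proof}
For product type, $\|T\|^2\lesssim M^{-2\alpha}=K^{-4\alpha}$. For diagonal type we have $2^a\le K$, so it suffices to prove
\begin{equation}\label{eq:U}
\|U_{a,b}\|^2\lesssim2^{a-2\alpha(a+b)},\qquad0\le a<b.
\end{equation}
The case $a=0$ follows from Lemma~\ref{lem:trace}. Let $a\ge1$ and $g(x)=((\Id-P_a)^{\otimes2}F)(x,x)$. On a cell of unit length, the interpolation remainder of a function is the image of its $\alpha$th derivative under a bounded map $L^2\to\cW$. Tensorise this map, apply Lemma~\ref{lem:trace}, and rescale to a cell $C$ of level $a$. This gives
\[
\|g^{(\alpha)}\|_{L^2(C)}\lesssim2^{a(1/2-\alpha)}\|\partial_1^\alpha\partial_2^\alpha F\|_{L^2(C\times C)} .
\]
Sum the squares over $C$ and apply \eqref{eq:BH} at levels $b$ and $b-1\ge a$ to obtain \eqref{eq:U}.

We next write $T$ as a sum of $O(K^2/M)$ product measures with $O(M^2/K^2)$ atoms each, which also bounds its number of atoms. For product type there is nothing to do. For diagonal type, $K^2/M=2^a$ and $M^2/K^2=2^{b-a}$. If $a=b$, then $T=U_{b-1,b}$ has $O(2^b)$ atoms, and we treat each atom separately. If $a<b$, the terms $\Id\otimes\Id$ cancel in $T_{a,b}$. What remains comes from $P_c\otimes\Id$, $\Id\otimes P_c$ and $P_c\otimes P_c$ with $c\in\{a-1,a\}$. Each of the $2^c$ cells contributes $O(1)$ measures $\delta_x\otimes\beta$ or $\beta\otimes\delta_x$, where $\beta$ has $O(2^{b-a})$ atoms.

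The weights of each univariate measure here are bounded rationals with a common denominator of size $M^{O(1)}$. Separating signs and expanding the numerators in base two writes such a measure as a combination of $O(\log M)$ counting measures.
\end{proof}

\subsection{Sharing States}\label{app:share}

A rule in a larger dimension can be projected onto the first $d$ coordinates without increasing its error. Since $\rho(n,2d)\lesssim\rho(n,d)$, we assume for the upper bound that $d$ is a power of two. The \emph{blocks} are the subsets of $\cI$ obtained by repeated halving, including $\cI$ itself. The halves $I^-,I^+$ of a block $I$ are called \emph{siblings}.

A measure on $[0,1]^d$ \emph{lives on} $J\subseteq\cI$ if its atoms have zero coordinates outside $J$. We multiply only measures that live on disjoint sets, using the bilinear rule $\delta_{\bm x}\delta_{\bm y}=\delta_{\bm x+\bm y}$. A measure has \emph{degree at least $h$} if it annihilates every function that depends on fewer than $h$ coordinates. By Fubini's theorem these lower bounds on degree add under multiplication. A measure of degree at least $r+1$ annihilates $\cH$.

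The basic measures are $e_J(x)=\delta_{x\bm1_J}-\delta_{\bm0}$ for $x\in[0,1]$. They have degree at least one, and
\begin{equation}\label{eq:split}
e_J(0)=0,\qquad e_I(x)=e_{I^-}(x)+e_{I^+}(x)+e_{I^-}(x)\,e_{I^+}(x).
\end{equation}

\begin{lemma}[Compression]\label{lem:compress}
Let $(I_z)$ be a family of $D$ disjoint blocks of size at least two. Let $X,Y\subset[0,1]$ be finite and non-empty, let $S=|X||Y|$, and put
\[
\sigma=\sum_z\sum_{x\in X}\sum_{y\in Y}e_{I_z^-}(x)\,e_{I_z^+}(y).
\]
For each $\epsilon>0$ there is a signed measure $\tau$, living on $\bigcup_zI_z$ and having $O\big(S^\epsilon(D\sqrt S+S)\big)$ atoms, such that $\sigma-\tau$ has degree at least three.
\end{lemma}

\begin{proof}
Let $R=\lceil(2S)^{\epsilon/10}\rceil\ge2$. Let $k_1,k_2$ be the least positive integers with $R^{2k_1}\ge|X|$ and $R^{2k_2}\ge|Y|$. Put $k=k_1+k_2$ and $q=kR^2$, so that $k=O(1)$ and $R^{2k}\le R^4S$. Choose $\xi_1:\mathbb Z_q^{k_1}\to[0,1]$ that maps some subset bijectively onto $X$ and is zero elsewhere. Choose $\xi_2:\mathbb Z_q^{k_2}\to[0,1]$ in the same way for $Y$. The padding is harmless because $e_J(0)=0$.

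Suppose first that $D\le R^k$, and label the blocks by distinct vectors $z=(z_1,z_2)$ in $\{0,\dots,R-1\}^{k_1+k_2}$. Let $\zeta=\exp(2\pi\mathrm i/q)$. Since $0\le|z-z'|^2<q$, for all $x\in\mathbb Z_q^{k_1}$ and $y\in\mathbb Z_q^{k_2}$ we have
\[
1_{\{z=z'\}}=\frac1q\sum_{t\in\mathbb Z_q}\zeta^{\,t|z-z'|^2+x\cdot(z_1'-z_1)+y\cdot(z_2-z_2')}.
\]
Insert this in $\sigma=\sum_{z,z',x,y}1_{\{z=z'\}}\,e_{I_z^-}(\xi_1(x))\,e_{I_{z'}^+}(\xi_2(y))$. For fixed $t,z,z'$, substitute $x=\omega_1+2tz_1$ and $y=\omega_2+2tz_2'$. The exponent of $\zeta$ becomes $\varphi(z')-\varphi(z)$, where
\[
\varphi(z)=t|z_1|^2+\omega_1\cdot z_1-t|z_2|^2-\omega_2\cdot z_2 .
\]
Hence
\[
\sigma=\frac1q\sum_{t,\omega_1,\omega_2}\Big(\sum_z\zeta^{-\varphi(z)}e_{I_z^-}\big(\xi_1(\omega_1+2tz_1)\big)\Big)\Big(\sum_{z'}\zeta^{\varphi(z')}e_{I_{z'}^+}\big(\xi_2(\omega_2+2tz_2')\big)\Big).
\]
Split both inner sums according to the value of $\varphi$ modulo $q$. This writes $\sigma$ as a complex linear combination of $q^{k+3}$ products of the form
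\begin{equation}\label{eq:prod}
\Big(\sum_{z\in Z}e_{I_z^-}(x_z)\Big)\Big(\sum_{z'\in Z'}e_{I_{z'}^+}(y_{z'})\Big).
\end{equation}

Let $\bm x=\sum_{z\in Z}x_z\bm1_{I_z^-}$ and define $\bm y$ similarly. Expanding $\delta_{\bm x}=\prod_{z\in Z}(\delta_{\bm0}+e_{I_z^-}(x_z))$ shows that the first bracket in \eqref{eq:prod} differs from $\delta_{\bm x}-\delta_{\bm0}$ by a measure of degree at least two. The same holds for the second bracket. So \eqref{eq:prod} differs from $(\delta_{\bm x}-\delta_{\bm0})(\delta_{\bm y}-\delta_{\bm0})$, which has at most four atoms, by a measure of degree at least three. Make this replacement in every product and take the real part. The result has at most $4q^{k+3}\lesssim R^{2k+6}$ atoms.

For general $D$, use at most $D/R^k+1$ batches of blocks. The total number of atoms is $\lesssim R^6(DR^k+R^{2k})\le R^{10}(D\sqrt S+S)$.
\end{proof}

\subsection{The Sparse Grid}\label{app:grid}

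Let $\cG$ be the group of permutations of $\cI$ that map blocks to blocks. For $v\subseteq\cI$, let $\cG_v$ be its pointwise stabiliser and let $N(v)=|\cG|/|\cG_v|$. Thus $N(v)$ is the size of the orbit of $v$ as an ordered tuple. It is increasing in $v$, it satisfies $N(\emptyset)=1$, and
\begin{align}
N(v\cup w)\,N(v\cap w)&\le N(v)\,N(w),\label{eq:sub}\\
N(v)&\le d\,m^{|v|-1}\quad\text{if $v\ne\emptyset$ lies in a block of size $m$.}\label{eq:count}
\end{align}
For \eqref{eq:sub}, note that the set $\cG_v\cG_w$ lies in $\cG_{v\cap w}$ and has $|\cG_v||\cG_w|/|\cG_{v\cup w}|$ elements. For \eqref{eq:count}, the image of one element determines the image of the block.

Until the proof of Thm.~\ref{thm:upper}, assume $n\ge d^{\,\theta}$ and put $\Lambda=n/d^{\,\theta}\ge1$. Write $L_n$ for any quantity bounded by $C(\log(2+n))^C$, with $C=C(\alpha,r)$. The orbit of an ordered tuple of disjoint blocks is determined by their sizes and by the size of the smallest block containing each two of them. Since $\log d\lesssim\log n$, tuples of at most $r$ disjoint blocks form at most $L_n$ orbits.

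For $\bm\ell\in\mathbb N_0^d$ write $\ell(v)=\sum_{i\in v}\ell_i$. Define
\[
\cL=\big\{\bm\ell:\ |\operatorname{supp}\bm\ell|\le r,\ \ 2^{\ell(v)}\le\Lambda N(v)^{\theta_1}\text{ for all }v\subseteq\cI\big\},\qquad
\tilde\Pi=\sum_{\bm\ell\in\cL}\bigotimes_{i=1}^d\Delta_{\ell_i}.
\]
The set $\cL$ is downward closed and $\cG$-invariant. Its members satisfy $2^{\ell_i}\le\Lambda d^{\,\theta_1}\le n$.

\begin{lemma}[Sparse grid error]\label{lem:grid}
$\|\tilde\Pi-\Pi\|_{\cH^*}^2\le L_n\Lambda^{-2\alpha}$.
\end{lemma}

\begin{proof}
The rule is exact on constants. Fix $u$ with $1\le|u|\le r$. On $\cH_u$ we have $\Pi=0$, and only indices $\bm\ell$ supported in $u$ contribute to $\tilde\Pi$. Summation by parts, as in the combination technique \citep{Griebel1992}, gives
\[
\tilde\Pi|_{\cH_u}=\sum_{\bm\ell\in\mathbb N_0^u}\beta_{\bm\ell}\bigotimes_{i\in u}Q_{\ell_i},\qquad
\beta_{\bm\ell}=\sum_{w\subseteq u}(-1)^{|w|}1_{\{\bm\ell+\bm1_w\in\cL\}} .
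\]
Suppose $\beta_{\bm\ell}\ne0$, and put $\psi(v)=2^{\ell(v)}/(\Lambda N(v)^{\theta_1})$. Then $\bm\ell\in\cL$, so $\psi\le1$. For each $i\in u$ the terms of $\beta_{\bm\ell}$ do not all cancel in pairs $\{w,w\cup\{i\}\}$. So some $w\subseteq u\setminus\{i\}$ has $\bm\ell+\bm1_w\in\cL$ and $\bm\ell+\bm1_{w\cup\{i\}}\notin\cL$. The violated constraint belongs to a set $v_i$ containing $i$, and we may take $v_i\subseteq u$ because $N$ is increasing. It follows that $\psi(v_i)>2^{-r}$.

By \eqref{eq:sub},
\[
\psi(v\cup v')\ge\frac{\psi(v)\psi(v')}{\psi(v\cap v')}\ge\psi(v)\psi(v').
\]
The sets $v_i$ cover $u$, so $\psi(u)\ge2^{-r^2}$. Hence the squared norm of $\bigotimes_iQ_{\ell_i}$ on $\cH_u$ is $\lesssim2^{-2\alpha\ell(u)}\lesssim\Lambda^{-2\alpha}/N(u)$. At most $L_n$ coefficients are non-zero and they are bounded, so $\|\tilde\Pi\|_{\cH_u^*}^2\le L_n\Lambda^{-2\alpha}/N(u)$. Finally, $\sum_u1/N(u)$ is at most the number of orbits of ordered tuples of at most $r$ distinct coordinates, which is at most $L_n$.
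\end{proof}

\subsection{Expansion into Orbits}\label{app:orbits}

A \emph{factor} on a block $I$ is one of the following measures:
\[
\text{a \emph{single}: }\int e_I(x)\,\Delta_b(\dd x),\quad b\ge1;\qquad\quad
\text{a \emph{pair}: }\int e_{I^-}(x)\,e_{I^+}(y)\,T(\dd x,\dd y),
\]
where $T$ is a pair rule. For a single we write $T=\Delta_b$ and $M=2^b$, so that again $\|T\|^2\lesssim M^{-2\alpha}$. A \emph{monomial} is a formal product of factors on disjoint blocks, each labelled by its type and levels. Its \emph{order} $h$ is the number of singles plus twice the number of pairs. As a measure it has degree at least $h$.

In any family of disjoint blocks, the \emph{territory} of a member is the largest block that contains it and meets no other member. Territories are pairwise disjoint. If there are at least two members, the sibling of each territory contains another territory, by maximality.

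We now expand $\tilde\Pi$. The term indexed by $\bm\ell$ is $\prod_{i\in\operatorname{supp}\bm\ell}\int e_{\{i\}}\,\dd\Delta_{\ell_i}$. Let $J_i$ be the territory of $\{i\}$ within the support. Moving $i$ inside $J_i$, with its level, is effected by an element of $\cG$ that fixes the coordinates outside $J_i$. This preserves both the territories and membership of $\cL$. Grouping the terms accordingly writes $\tilde\Pi$ as a sum of products, with one expression $\sum_{i\in J}\int e_{\{i\}}\,\dd\Delta_b$ for each territory $J$. Iterating \eqref{eq:split}, and using $\sum_aT_{a,b}=U_{0,b}$ and $e_J(0)=0$, gives
\begin{equation}\label{eq:expand}
\sum_{i\in J}\int e_{\{i\}}\,\dd\Delta_b=\int e_J\,\dd\Delta_b-\sum_{\substack{\text{blocks }I\subseteq J\\|I|\ge2}}\ \sum_{a=1}^b\int e_{I^-}(x)\,e_{I^+}(y)\,T_{a,b}(\dd x,\dd y).
\end{equation}
Substitute \eqref{eq:expand} and multiply out. Whenever two singles lie on sibling blocks, merge them into one pair of product type on the parent block.

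This writes $\tilde\Pi$ as a sum of monomials with coefficients $\pm1$. No monomial is repeated, since undoing the merges and taking territories recovers the blocks $J_i$ and their levels. The procedure commutes with $\cG$, where exchanging the halves of a block transposes its pair rule. Monomials of order above $r$ vanish on $\cH$. Therefore
\begin{equation}\label{eq:orbits}
\tilde\Pi=\sum_O\pm\Pi_O\qquad\text{on }\cH,
\end{equation}
where $O$ ranges over at most $L_n$ orbits of monomials of order at most $r$, and $\Pi_O$ is the sum of the monomials in $O$.

Fix such an orbit and a monomial in it, of order $h$. From now on $i$ indexes its factors, which have blocks $I_i$, territories $J_i$, rules $T_i$ and parameters $M_i$ and (for pairs) $K_i$. A \emph{transversal} consists of one coordinate from the block of each single and one from each half of the block of each pair. Fix a transversal $w$, and for a set $F$ of factors let $w_F$ be the part of $w$ belonging to them. The construction has two properties.
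\begin{enumerate}
\item[(P1)] Each single has $J_i=I_i$, and no two singles lie on sibling blocks.
\item[(P2)] For every set $F$ of factors, $\prod_{i\in F}M_i\le\Lambda N(w_F)^{\theta_1}$.
\end{enumerate}
The first is immediate. For the second, the index $\bm\ell\in\cL$ that produced the monomial can be chosen with support in $w$. It uses one coordinate for each single or diagonal pair and two for each product pair. Then $\prod_{i\in F}M_i=2^{\ell(w_F)}$, and (P2) is a constraint in the definition of $\cL$.

Put $D_i=|J_i|/|I_i|$, and let $E$ be the product of $d/|J_i|$ over all unordered pairs $\{J_i,J_j\}$ of sibling territories. Define the \emph{cost} of the orbit by
\[
c(O)=E\,\max\prod_ic_i .
\]
Here $c_i=M_i$ for a single, and $c_i\in\{M_i,\,D_iK_i,\,D_iM_i\}$ for a pair. The maximum is over the choices that use the option $D_iM_i$ at most $r-h$ times.

\begin{lemma}[Cost of an orbit]\label{lem:cost}
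On $\cH$, the functional $\Pi_O$ equals a cubature rule with $O(n^\epsilon c(O))$ states.
\end{lemma}

\begin{proof}
Partition $O$ into classes, two monomials being equivalent if they differ by an element of $\cG$ that maps each of their territories to itself. The number of classes is at most the size of the orbit of the tuple $(J_i)_i$. We claim that this is at most $E$.

The claim is clear when there are fewer than two factors. Otherwise let $J$ be a territory with sibling $J'$, and let $J^*$ be a smallest territory inside $J'$. If $J^*=J'$, its sibling is the territory $J$. If not, the sibling of $J^*$ lies in $J'$ and contains a territory, so by minimality it is one. In both cases $J'$ contains a member of a pair of sibling territories. An element of $\cG$ that fixes this member as a set fixes $J'$, and hence $J$. The image of the whole tuple is therefore determined by the image of one member of each sibling pair. This proves the claim.

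The sum over one class is a product $\prod_i\sigma_i$, where $\sigma_i$ lives on the $i$th territory. For a single, $\sigma_i$ is the factor itself, by (P1), and has $O(M_i)$ atoms. For a pair, $\sigma_i$ is the sum of the pair factor over all $D_i$ blocks of size $|I_i|$ in the territory, plus the same sum for the transposed rule if its label differs. It has $O(D_iM_i)$ atoms.

For each pair apply Lemma~\ref{lem:compress} to the counting measures in Lemma~\ref{lem:pair}. Since $M_i\le n^2$, we obtain a measure $\tau_i$ on the same territory whose number of atoms is
\[
\lesssim n^{\epsilon/r}\,\frac{K_i^2}{M_i}\Big(D_i\frac{M_i}{K_i}+\frac{M_i^2}{K_i^2}\Big)=n^{\epsilon/r}(D_iK_i+M_i).
\]
The difference $\sigma_i-\tau_i$ has degree at least three, so $\tau_i$ has degree at least two. Write $\sigma_i=\tau_i+(\sigma_i-\tau_i)$ for every pair and expand the product. A term with more than $r-h$ differences has degree at least $r+1$ and may be omitted. Expanding the differences in the other terms leaves $O(1)$ products, in each of which at most $r-h$ pairs appear as $\sigma_i$ and the rest as $\tau_i$. The number of atoms of a product is at most the product of the numbers of atoms, which gives the result.
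\end{proof}

\begin{lemma}[Norm of an orbit]\label{lem:norm}
$\|\Pi_O\|_{\cH^*}^2\lesssim N(w)\,d^{\,r-h}\prod_i\|T_i\|^2$.
\end{lemma}

\begin{proof}
A monomial annihilates $\cH_u$ unless $u$ contains one of its transversals. Every transversal of a monomial in $O$ is an image of $w$ under $\cG$. Since $|w|=h$, at most $O(N(w)d^{\,r-h})$ sets $u$ contribute.

For a given $u$ only $O(1)$ monomials of $O$ contribute, because a block of known size is determined by any one of its elements and each pair has at most two orientations. On $\cH_u\subseteq\cW^{\otimes u}$, such a monomial is a sum of $O(1)$ functionals of the following form: set some coordinates to zero, restrict to diagonals, and apply $\pm\bigotimes_iT_i$. By Lemma~\ref{lem:trace} its norm is $\lesssim\prod_i\|T_i\|$. Sum the squared norms over $u$.
\end{proof}

The next lemma shows that an expensive orbit has a small norm.

\begin{lemma}[Norm against cost]\label{lem:trade}
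$\|\Pi_O\|_{\cH^*}^2\,c(O)^\kappa\lesssim d^{\,\kappa\theta}\Lambda^{2\alpha-1}+\even\,d^{\,\kappa r\theta_2/2}$.
\end{lemma}

\begin{proof}
Fix options $c_i$ that attain the maximum in $c(O)$. Call a factor \emph{heavy} if its option is $D_iK_i$ or $D_iM_i$, and \emph{light} otherwise. Let $F$ be the set of factors whose option is not $D_iK_i$. By \eqref{eq:Tnorm}, the corresponding bound for singles, and (P2),
\begin{equation}\label{eq:levels}
\prod_{i\notin F}\|T_i\|^2K_i^\kappa\ \prod_{i\in F}\|T_i\|^2M_i^\kappa\ \lesssim\ \prod_{i\in F}M_i^{2\alpha-1}\ \le\ \Lambda^{2\alpha-1}N(w_F)^{1-\theta_1}.
\end{equation}
The power of $\Lambda$ can be omitted if $F$ is empty.

Partition the factors into \emph{clusters}. Two light factors with sibling territories form one cluster, and every other factor is a cluster by itself. For a cluster $C$ put
\[
p_C=\begin{cases}d/|I_i|&\text{if $C$ is the heavy factor $i$,}\\ d/|J_i|&\text{if $C$ consists of two light factors $i,j$,}\\ 1&\text{otherwise.}\end{cases}
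\]
Each pair of sibling territories either is a cluster or contains a heavy factor $i$, for which $D_i\cdot d/|J_i|=d/|I_i|$. Hence $E\prod_{i\text{ heavy}}D_i\le\prod_Cp_C$.

Combine this with Lemma~\ref{lem:norm} and \eqref{eq:levels}, and use \eqref{eq:sub} to split $N(w)$ and $N(w_F)$ over clusters. Since $2-\theta_1=\kappa\theta_1$, taking $\kappa$th roots gives
\begin{equation}\label{eq:clusters}
\|\Pi_O\|_{\cH^*}^{2/\kappa}\,c(O)\lesssim\Lambda^{(2\alpha-1)/\kappa}\,\big(d^{1/\kappa}\big)^{r-h}\prod_Cz_C,\qquad
z_C=\begin{cases}p_C\,N(w_C)^{1/\kappa},&C\not\subseteq F,\\ p_C\,N(w_C)^{\theta_1},&C\subseteq F.\end{cases}
\end{equation}
We account for $r$ units in total. A cluster has $|w_C|$ units, and each of the $r-h$ spare terms $d^{1/\kappa}$ has one. There are four cases, and in each we use \eqref{eq:count}.
\begin{enumerate}
\item[(a)] A pair with option $D_iK_i$, on a block of size $m$, has $z_C\le(d/m)(dm)^{1/\kappa}\le d^{\,\theta_2}$. It accounts for two units.
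\item[(b)] A pair with option $D_iM_i$, on a block of size $m$, has $z_C\le(d/m)(dm)^{\theta_1}\le d^{1+\theta_1}$. There are at most $r-h$ such pairs, so each can be given its own spare term. Together they contribute at most $d^{\,\theta_2+\theta_1}$ and account for three units.
\item[(c)] A cluster of two factors has $g\in\{3,4\}$ units, by (P1). It lies in a block of size $m=2|J_i|\le d$. Since $2\theta_1\le1$,
\[
z_C\le\frac{2d}m\,(dm^{g-1})^{\theta_1}\le2d^{1+\theta_1}m^{(g-3)\theta_1}\le2d^{\,\theta_2+(g-2)\theta_1}.
\]
\item[(d)] Any other cluster has $z_C\le d^{\,|w_C|\theta_1}$, and each unused spare term is at most $d^{\,\theta_1}$.
\end{enumerate}
Let $k$ be the number of clusters of types (a)--(c). Apart from the power of $\Lambda$, the right side of \eqref{eq:clusters} is $\lesssim d^{\,k\theta_2+(r-2k)\theta_1}$, and $2k\le r$. If $2k<r$, then $k\le s$ and the exponent is at most $\theta$, because $\theta_2>2\theta_1$. If $2k=r$, then all clusters are of type (a). In that case $F$ is empty, the power of $\Lambda$ is absent, and the exponent is $r\theta_2/2$.
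\end{proof}

\subsection{The Upper Bound}\label{app:final}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Let $n\ge d^{\,\theta}$, and let $\hat\Pi$ be the part of the sum \eqref{eq:orbits} with $c(O)\le n$. By Lemma~\ref{lem:cost}, $\hat\Pi$ agrees on $\cH$ with a rule that has $O(L_nn^{1+\epsilon})$ states. Since $\Lambda=n/d^{\,\theta}$, Lemma~\ref{lem:trade} shows that each discarded orbit satisfies
\[
\|\Pi_O\|_{\cH^*}^2\lesssim\frac{d^{\,\kappa\theta}\Lambda^{2\alpha-1}+\even\,d^{\,\kappa r\theta_2/2}}{n^\kappa}
=\bigg(\frac{d^{\,\theta}}n\bigg)^{2\alpha}+\even\bigg(\frac{d^{\,r\theta_2/2}}n\bigg)^{\kappa}.
\]
There are at most $L_n$ orbits. By Lemma~\ref{lem:grid} and the triangle inequality, $\|\hat\Pi-\Pi\|_{\cH^*}^2$ is at most $L_n$ times the right side.

The zero rule has squared error one. It covers the case $\rho(n,d)=1$, which includes $n<d^{\,\theta}$. Fact~\ref{fact} now gives a constant $C=C(\alpha,r,\epsilon)$ such that, for all $n$ and $d$,
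\[
V(n',d)\le Cn^{\epsilon}\rho(n,d)\qquad\text{whenever }n'\ge Cn^{1+2\epsilon}.
\]
Given $n'\ge C$, take the largest admissible $n$. Then $n'/n\lesssim(n')^{2\epsilon}$ and $\rho(n,d)\le(n'/n)^\kappa\rho(n',d)$, so $V(n',d)\lesssim(n')^{(2\kappa+1)\epsilon}\rho(n',d)$. For $n'<C$ we have $\rho(n',d)\gtrsim1\ge V(n',d)$. As $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor}]
Choose $\eta_0^2<\min\{c,1\}$, with $c$ from Thm.~\ref{thm:lower}. If $V(n,d)\le\eta^2$, then $\rho(n,d)\le\eta^2/c<1$. Each term of the sum in \eqref{eq:rho} is then at most $\eta^2/c$, so $n\gtrsim\nu$. Conversely, for $n\ge\nu$ we have $\rho(n,d)\le2\eta^2\nu/n$. Thm.~\ref{thm:upper} gives $V(n,d)\le\eta^2$ once also $n^{1-\epsilon}\ge2C\nu$.
\end{proof}

\subsection{Digital Nets}\label{app:nets}

\begin{proof}[Proof of Prop.~\ref{prop:nets}]
The points of the net are indexed by $\omega\in\mathbb Z_2^m$. The $k$th binary digit of coordinate $i$ is $c_{i,k}\cdot\omega$, for some vectors $c_{i,k}\in\mathbb Z_2^m$. Let $t=\lfloor m/10\rfloor$. Call an ordered pair $(i,j)$ of distinct coordinates \emph{bad} if $c_{i,1},c_{j,1},\dots,c_{j,m-t}$ are linearly dependent.

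Let $G$ be a set of at least two coordinates that contains no bad pair. For $j\in G$ the span of $c_{j,1},\dots,c_{j,m-t}$ has codimension $t$, so its indicator is a polynomial function of degree at most $t$ over $\mathbb Z_2$. This function equals one at $c_{j,1}$ and zero at $c_{i,1}$ for every other $i\in G$. These indicators are therefore linearly independent, and the entropy bound gives
\[
|G|\le\sum_{k\le t}\binom mk\le2^{0.47m}\le d/2
\]
for large $m$. Hence a maximal family of disjoint bad pairs has at least $d/4$ members.

For a bad pair, divide the $(x_i,x_j)$-square into dyadic boxes with sides $1/2$ and $2^{t-m}$. By the linear dependence, at least half of these boxes have no point of the net in their interior. Place a rescaled copy of a fixed non-negative smooth product bump, of unit height, inside each such box. The sum $f_{ij}$ vanishes on the net and satisfies $\Pi[f_{ij}]\asymp1$ and $\|f_{ij}\|_{\cH}^2\lesssim2^{2\alpha(m-t)}$.

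Let $f$ be the average of the $f_{ij}$ over the disjoint family. Their non-constant components are orthogonal, so $\Pi[f]\asymp1$ and $\|f\|_{\cH}^2\lesssim1+2^{2\alpha(m-t)}/d\lesssim2^{2\alpha(m-t)}/d$. By Fact~\ref{fact} the posterior variance is $\gtrsim d\,2^{2\alpha t}n^{-2\alpha}\asymp d^{\,1+2\alpha/5}n^{-2\alpha}$.
\end{proof}

\end{document}
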